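# Locality Guarantees for Diffusion Models on Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can use local denoisers as long as the noisy data have finite *Markov length*, meaning that conditional mutual information decays exponentially with distance. For discrete spin systems, this is known to hold at high temperature and at weak noise, and to fail at some noise level under long-range order. The extension to continuous data has been posed as an open problem. We prove all three statements for unbounded continuous variables, without log-concavity or differentiability. For sequences, the drift and minorization conditions of Harris' theorem bound the Markov length uniformly over all noise levels. The underlying forgetting estimate holds with the same constants for every sitewise observation channel, including noiseless ones. For random fields on bounded-degree graphs, one averaged Dobrushin-type criterion covers both high temperature and weak noise. In these regimes, the score is approximated by a receptive field whose radius is logarithmic in the number of sites. Finally, we show that the weak-noise statement fails for data supported on a manifold: an exactly Markov Gaussian field can have unbounded Markov length at every positive noise level.

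## 1 Introduction

Diffusion models generate data by learning to denoise it at a range of noise levels (Ho et al., 2020; Song et al., 2021). For images, physical fields and long trajectories, the denoiser at a site is often computed from a window around that site. This reduces the dimension of the learning problem and allows a model trained on short clips to generate long sequences (Rozet and Louppe, 2023; Kamb and Ganguli, 2025; Gottwald et al., 2025). However, adding noise destroys conditional independence, so the exact denoiser depends on every site even when the clean data are Markov. When is a small window enough?

The *Markov length* of Sang and Hsieh (2025) makes this question precise. It is the scale on which a buffer of noisy variables makes a region independent of the rest. Hu et al. (2025) show that a finite Markov length permits local denoising, and interpret its divergence as a phase transition along the diffusion path. Zhang et al. (2026, Appendix B.2) summarize the rigorous theory in three statements:

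1. At high temperature, no such transition occurs.
2. At low temperature, a transition can be unavoidable.
3. At sufficiently weak noise, a local denoiser exists at any temperature.

They note that the available results (see Zhang and Gopalakrishnan, 2025a,b) concern discrete spins, and leave continuous systems as an open challenge. For continuous data, the closest result is the score locality theorem of Gottwald et al. (2025), which assumes a smooth, strongly log-concave density.

The difficulty is that mixing conditions for unbounded variables usually hold only on a set of typical values. An observation can force the posterior outside this set. It can also remove the overlap on which a minorization relies, and the posterior becomes singular as the noise vanishes. We therefore work with quantities that remain controlled *on average* when an observation is revealed, whatever its law.

**Contributions.**

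- **A Harris theorem that is uniform in the observations.** Under the drift and minorization conditions of Hairer and Mattingly (2011), a Markov chain mixes exponentially fast conditionally on any sitewise observations (Theorem 3.2). The rate is explicit and does not involve the channel. Such sequences have no nonlocality transition. To our knowledge, earlier quantitative results under drift conditions all restrict the likelihood.

- **High temperature and weak noise for continuous fields.** A single criterion gives a finite Markov length in both regimes, for unbounded spins and nonconvex, nonsmooth interactions (Theorem 3.5 and Corollary 3.6). For discrete spins, it gives a weak-noise threshold that depends only on the degree of the graph, and so also covers hard constraints.

- **Two obstructions.** Long-range order forces a transition for continuous data (Proposition 3.7). Without conditional densities, the third statement above is false, and the nonlocal regime can contain every positive noise level (Proposition 3.8).

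## 2 Local denoising and Markov length

### 2.1 Data and noise

**Sites.** Consider a graph with a finite vertex set $\Lambda$ of size $n$ and degrees at most $\Delta\ge2$. We write $\partial S$ for the set of vertices outside $S$ that are adjacent to $S$, and $N_v=\{v\}\cup\partial v$. The data $X=(X_v)_{v\in\Lambda}$ take values in standard Borel spaces, and $X_{-v}$ denotes all coordinates except $v$.

**Channels.** A *sitewise channel* is a family of Markov kernels $(\mathsf O_v)$. Given $X$, the observations $Y_v\sim\mathsf O_v(X_v,\cdot)$ are independent. The main example is
$$
Y_v=X_v+\sigma Z_v,\qquad X_v\in\mathbb R^m,\qquad Z_v\overset{\rm iid}{\sim}\mathcal N(0,\mathrm I_m). \tag{1}
$$
Up to rescaling, (1) describes every marginal of the usual forward diffusions. Masking, site-dependent noise levels and noiseless measurements of part of each $X_v$ are also sitewise channels.

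**Denoisers.** Under (1), the score of $Y$ at site $v$ is $(D_v-Y_v)/\sigma^2$, where $D_v=\mathbb E[X_v\mid Y]$. The best denoiser of radius $r$ is
$$
D_v^r=\mathbb E\big[X_v\mid Y_u:\ \operatorname{dist}(u,v)<r\big].
$$

### 2.2 Markov length and screening

For a connected set $A\subset\Lambda$ and an integer $r\ge1$, let
$$
C=\{v:\operatorname{dist}(v,A)\ge r\},\qquad B=\Lambda\setminus(A\cup C).
$$
A family of models has *finite Markov length* if $I(Y_A;Y_C\mid Y_B)$ decays exponentially in $r$, at a rate independent of $n$. The prefactors in our upper bounds do not depend on $n$. Our lower bounds exclude even prefactors polynomial in $n$.

We control this information through a coefficient that makes sense for every channel. With $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, define
$$
\beta(U;U'\mid Z)=\mathbb E\big\|\mathbb P(U\in\cdot\mid U',Z)-\mathbb P(U\in\cdot\mid Z)\big\|,
\qquad
\beta(A,r)=\beta(X_A;X_C\mid Y_B).
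$$
Thus $\beta(A,r)$ measures the dependence between the *clean* values on the two sides of a *noisy* buffer. We say that $(X,Y)$ is **$(c,\xi)$-screened** if $\beta(A,r)\le c|A|e^{-r/\xi}$ for all $A$ and $r$.

**Proposition 2.1 (Screening implies locality).** *Under (1), suppose that $\mathbb E|X_v|^4\le M$ for all $v$. Then*
$$
I(Y_A;Y_C\mid Y_B)\le 5m|A|\log\!\big(4+\sqrt M/\sigma^2\big)\sqrt{\beta(A,r)},
$$
$$
\mathbb E|D_v-D_v^r|^2\le4\sqrt{2M\,\beta(\{v\},r)}.
$$

The proof is in Appendix B. A $(c,\xi)$-screened model therefore has Markov length at most $2\xi$. The noise level enters the first bound only through a logarithmic prefactor.

## 3 Screening along the diffusion path

### 3.1 Sequences

Let $\Lambda=\{1,\dots,n\}$ be a path, and let $X$ be a Markov chain with kernels $Q_k$ from $X_k$ to $X_{k+1}$.

**Assumption 3.1 (Drift and minorization).** There exist a measurable function $V$ with values in $[0,\infty)$, constants $\lambda\in[0,1)$, $K>0$, $\alpha\in(0,1]$ and $R>2K/(1-\lambda)$, and probability measures $\nu_k$, such that $\mathbb EV(X_1)<\infty$ and
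$$
Q_kV\le\lambda V+K,\qquad Q_k(x,\cdot)\ge\alpha\nu_k\quad\text{whenever }V(x)\le R.
$$

These are the hypotheses of Hairer and Mattingly (2011), with time-dependent kernels allowed. They cover $X_{k+1}=f_k(X_k)+\mathcal N(0,\mathrm I_m)$ for any measurable maps with $|f_k(x)|^2\le\lambda|x|^2+K'$. They require neither stationarity nor transition densities.

**Theorem 3.2 (Screening for every channel).** *Under Assumption 3.1, set*
$$
\delta=\min\Big\{2,\frac{R(1-\lambda)}K-2\Big\},\qquad
\gamma=\frac{\delta\min\{\alpha,\delta(1-\lambda)\}}{64},\qquad
M_0=\max\Big\{1,\frac{(1-\lambda)\mathbb EV(X_1)}K\Big\}.
$$
*Then, for every sitewise channel, every interval $A$ and every $r\ge1$,*
$$
\beta(A,r)\le12M_0\,r\,e^{-\gamma r}.
$$
*In particular, $(X,Y)$ is $(9M_0/\gamma,\,2/\gamma)$-screened.*

*Sketch of proof.* Let $W=1+bV$ with $b$ small. Given the observations so far, we track the mean of $W$ and the $W$-weighted variance of what the current state predicts about a past event. A transition can increase either quantity, but it always contracts their geometric mean. An observation cannot increase this geometric mean in expectation. Applying the resulting estimate to the first regeneration time gives a bound in total variation. See Appendix C. ∎

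### 3.2 Random fields

On general graphs, the drift condition is replaced by a bound on the probability that many sites are atypical at once.

**Assumption 3.3 (Markov field with rare atypical values).** The law of $X$ is proportional to
$$
\prod_J\psi_J(x_J)\prod_v\lambda_v(\mathrm dx_v), \tag{2}
$$
where $J$ ranges over the cliques of the graph, the $\psi_J$ take values in $[0,\infty)$, and the $\lambda_v$ are $\sigma$-finite. Moreover, there exist sets $G_v$ and $\varepsilon\ge0$ such that
$$
\mathbb P(X_v\notin G_v\text{ for all }v\in S)\le\varepsilon^{|S|},\qquad S\subset\Lambda. \tag{3}
$$

The factors may vanish, so hard constraints are allowed. Let $P_v(\cdot\mid x_{\partial v})$ be the conditional law of $X_v$ given the other sites. We call $x_{\partial v}$ *typical* if $x_u\in G_u$ for all $u\in\partial v$.

**Assumption 3.4 (Local regime).** For some $\eta>0$, one of the following conditions holds for every $v$ and every typical $x_{\partial v}$.

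(i) *Weak dependence.* The channel is arbitrary, and $\|P_v(\cdot\mid x_{\partial v})-\pi_v\|\le\eta$ for some fixed probability measure $\pi_v$.

(ii) *Weak Gaussian noise.* The channel is (1), and $P_v(\cdot\mid x_{\partial v})$ has a Lebesgue density $p$ with
$$
\tfrac12\,\mathbb E\int|p(x+\sigma Z_v)-p(x)|\,\mathrm dx\le\eta .
$$

(iii) *Weak discrete noise.* There is a map $\hat x_v$ such that $\mathsf O_v(x,\{y:\hat x_v(y)\ne x\})\le\eta$ for all $x$.

**Theorem 3.5 (Screening for random fields).** *Under Assumptions 3.3 and 3.4, set*
$$
\vartheta=\Delta\Big[2^{\Delta+7}(\Delta+1)(2\eta+\Delta\varepsilon)\Big]^{1/(2(\Delta+1)^4)}.
$$
*If $\vartheta<1$, then $\beta(A,r)\le(\Delta+1)|A|\,\vartheta^{\,r-3}$ for all $A$ and $r$.*

*Sketch of proof.* In each regime, the posterior at a site, given all other sites, is usually close to a law determined by the observation at that site alone. Draw two independent posterior samples and forget which value belongs to which sample. The forgotten labels form a binary Markov field, and at most sites the label is almost a fair coin whatever the other labels are. Dependence can only travel along paths of exceptional sites. Each sample, paired with $Y$, has the original joint law, so (3) controls these paths. See Appendix D. ∎

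To make the hypotheses concrete, consider Gibbs measures on $(\mathbb R^m)^\Lambda$ of the form
$$
\mathbb P(X\in\mathrm dx)\propto\exp\Big(-\theta\sum_J\Phi_J(x_J)\Big)\prod_v\pi(\mathrm dx_v),\qquad\theta\ge0. \tag{4}
$$
Here $\pi$ is a probability measure with a Lebesgue density. There is at most one term per clique, taken from a fixed finite list of continuous functions. We assume that $|\Phi_J(x_J)|\le\sum_{v\in J}h(x_v)$, where $h\ge0$ is continuous with compact sublevel sets and $\pi[e^{th}]<\infty$ for all $t$.

**Corollary 3.6 (Continuous Gibbs measures).** *For the models (4), the following hold with thresholds that depend on the graph only through $\Delta$.*

*(a) There exists $\theta_0>0$ such that, for $\theta\le\theta_0$ and every sitewise channel, $(X,Y)$ is $(e^3(\Delta+1),1)$-screened.*

*(b) For every $\theta$, there exists $\sigma_0>0$ such that the same conclusion holds under (1) for all $\sigma\le\sigma_0$.*

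This class contains lattice $\phi^4$ models. With Gaussian $\pi$, it contains Student-$t$ filter priors (Roth and Black, 2009) and the sparse-gradient priors $\Phi_{\{u,v\}}=|x_u-x_v|^q$ with $0<q<1$. In the last example, the posterior is not log-concave at any noise level.

### 3.3 Interpretation and obstructions

**Receptive fields.** Suppose that a model is $(c,\xi)$-screened and has bounded fourth moments. By Proposition 2.1, replacing every $D_v$ by $D_v^r$ produces a total mean squared score error of at most
$$
4\sqrt{2Mc}\;n\,\sigma^{-4}e^{-r/(2\xi)} .
$$
This is the error that enters standard sampling guarantees (Chen et al., 2023). A radius of order $\xi\log(n/(\sigma\epsilon))$ makes it at most $\epsilon^2$. In Theorem 3.2 and Corollary 3.6(a), the constants are the same along the whole diffusion path. Since $D_v^r$ depends only on the law of its window, the denoisers of a stationary Harris chain can be trained on clips of logarithmic length. This justifies the local score approximation of Rozet and Louppe (2023) for such chains.

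**Long-range order.** The next result is the continuous form of the second statement in the introduction.

**Proposition 3.7 (Long-range order forces a transition).** *Let the $X_v$ be real, with $\mathbb EX_v^4\le M$ and $\operatorname{Var}(n^{-1}\sum_vX_v)\ge c_0>0$. Take $\sigma^2=n$ in (1). There exists $c>0$, depending only on $M$ and $c_0$, with the following property. If $n\ge1/c$, then some site $v$ satisfies*
$$
I(Y_v;Y_C\mid Y_B)\ge c/n
$$
*for every partition $\Lambda=\{v\}\cup B\cup C$ with $|B|\le cn$.*

On a lattice box of side $\ell$, the Markov length at this noise level is therefore at least of order $\ell/\log\ell$.

**Data on a manifold.** In regime (iii), we may take $G_v$ to be the whole space and $\varepsilon=0$. Every discrete field of the form (2) is then screened below a noise threshold that depends only on $\Delta$. Continuous hard constraints behave differently.

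**Proposition 3.8 (Nonlocality at every noise level).** *Let $\Lambda=(\mathbb Z/\ell\mathbb Z)^2$ with $\ell\ge64$, and join sites at sup-distance one. There is a translation-invariant Gaussian Markov field with values in $\mathbb R^2$ such that, for every $\sigma>0$, with $A=\{0\}$ and $r=\lfloor\sqrt\ell/8\rfloor$,*
$$
I(Y_A;Y_C\mid Y_B)\ge\frac1{32\,\ell^4(1+\sigma^2)^2}.
$$

The field is white noise conditioned to have zero curl. Its Markov length is zero at $\sigma=0$ and unbounded in $\ell$ at each $\sigma>0$. Both propositions are proved in Appendix E.

## 4 Discussion

The three statements known for discrete spins hold for the continuous Gibbs measures (4), and Harris chains are local at all noise levels without any weak-dependence condition. The weak-noise statement does not extend to all continuous Markov fields, since equality constraints can transmit information over arbitrarily long distances.

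We have not optimized the dependence on $\Delta$ in Theorem 3.5, and the resulting thresholds are small. In particular, we do not claim that Corollary 3.6(a) holds up to the critical temperature. It also remains open to characterize the local constraint manifolds for which weak noise preserves a finite Markov length.

## Appendix A. Additional discussion

### A.1 Role of the assumptions

The one-step minorization in Assumption 3.1 cannot be replaced by a multi-step one. Take independent uniform signs $s_k$, and set $X_k=(s_{k-1},s_k)$ and $Y_k=s_{k-1}s_k$. The chain mixes exactly in two steps, but $\beta(A,r)$ does not decay. This is Blackwell's example (Rebeschini and van Handel, 2015, Example 2.1). Their Theorem 3.1 also shows that noisy observations of overlapping pairs can create long-range dependence in an i.i.d. field. This is why we consider sitewise channels.

The linear dependence of $\gamma$ on $\alpha$ is optimal. Consider a chain that redraws a uniform sign with probability $\alpha$ and otherwise stays put. Under an uninformative channel, $\beta(A,r)$ is of order $(1-\alpha)^r$.

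### A.2 Related work

**Markov length and local scores.** Zhang and Gopalakrishnan (2025a,b) treat high temperature and weak noise for finite spin spaces. Their work also covers quantum systems, which we do not consider. Gottwald et al. (2025) prove approximate score locality under strong log-concavity and derive statistical consequences. Proposition 3.7 uses the noise scale at which a global mode becomes visible, which is the speciation scale of Biroli et al. (2024).

**Filter stability.** van Handel (2009) proves qualitative forgetting for ergodic signals with positive observation densities. Douc et al. (2009) and Gerber and Whiteley (2017) obtain rates on noncompact spaces under conditions involving the likelihood. Chigansky and Liptser (2004) obtain an observation-independent rate under a global condition on the transition density, and Kim and Mehta (2024) study stability through variance decay. Our proof uses the weight $1+bV$ of Hairer and Mattingly (2011), a square-root product in the spirit of Hairer et al. (2011), and the splitting of Nummelin (1978). The new step is Lemma C.1, which holds for every law of the current state.

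**Percolation methods.** Exchanging values between two independent samples appears in van den Berg (1993) and Chayes et al. (1998). Disagreement percolation is due to van den Berg and Maes (1994). Dobrushin and Pechersky (1983) combine moment conditions with weak dependence on typical configurations, for unconditioned fields. Bounds such as (3) go back to Ruelle (1976). Our contribution here is an averaged single-site criterion that survives conditioning and suffices for exponential decay.

## Appendix B. The screening coefficient

### B.1 Elementary properties

We write $\mu[f]=\int f\,\mathrm d\mu$. The coefficient $\beta(U;U'\mid Z)$ is the expected total variation distance between the conditional law of $(U,U')$ given $Z$ and the product of its marginals. It is therefore symmetric, and it does not increase when $U$ or $U'$ is passed through an independent channel. The triangle inequality gives
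$$
\beta(U;(U',U'')\mid Z)\le\beta(U;U'\mid Z)+\beta(U;U''\mid U',Z), \tag{5}
$$
$$
\beta(U;U'\mid U'',Z)\le2\,\beta((U,U'');U'\mid Z). \tag{6}
$$
For (6), compare both $\mathbb P(U'\in\cdot\mid U,U'',Z)$ and $\mathbb P(U'\in\cdot\mid U'',Z)$ with $\mathbb P(U'\in\cdot\mid Z)$.

### B.2 Proof of Proposition 2.1

Write $\beta=\beta(A,r)$.

**Mutual information.** Let
$$
\imath=\log\frac{p(Y_A\mid Y_B,Y_C)}{p(Y_A\mid Y_B)},\qquad \jmath=\min\{\imath^+,1\}.
$$
Then $\mathbb E(1-e^{-\imath})^+=\beta(Y_A;Y_C\mid Y_B)\le\beta$. Since $\jmath\le2(1-e^{-\imath})^+$, we get $\mathbb E\jmath^2\le2\beta$. Using $\imath^+\le\jmath(1+\imath^+)$,
$$
I(Y_A;Y_C\mid Y_B)\le\mathbb E\imath^+\le\sqrt{2\beta}\,\big(1+\|\imath^+\|_{L_2}\big).
$$

Let $k=m|A|$, and let $\varphi(y)=\prod_{l\le k}[\pi\sigma(1+y_l^2/\sigma^2)]^{-1}$ be a product of Cauchy densities. Decompose $\imath=\imath_1+\imath_2$ with $\imath_2=\log(\varphi(Y_A)/p(Y_A\mid Y_B))$. Since $\mathbb Ee^{\imath_2}\le1$, we have $\|\imath_2^+\|_{L_2}\le\sqrt2$.

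The density $p(\cdot\mid Y_B,Y_C)$ is a Gaussian mixture bounded by $(2\pi\sigma^2)^{-k/2}$. Writing $Y_l$ for the scalar coordinates of $Y_A$, we obtain
$$
\imath_1\le\sum_{l\le k}\big[1+\log(e+Y_l^2/\sigma^2)\big].
$$
Since $\log^2$ is concave on $[e,\infty)$, each logarithm has $L_2$ norm at most $L=\log(4+\sqrt M/\sigma^2)$. Finally, $\sqrt2\,(1+\sqrt2+k(1+L))\le5kL$, because $L\ge\log4$.

**Denoisers.** Let $P$ and $P'$ be any two conditional laws of $X_v$. Cauchy–Schwarz gives
$$
|P[x]-P'[x]|^2\le2\|P-P'\|\,(P+P')[|x|^2].
$$
A second application, together with Jensen's inequality, gives
$$
\mathbb E|P[x]-P'[x]|^2\le4\sqrt M\,\big(\mathbb E\|P-P'\|^2\big)^{1/2}. \tag{7}
$$
Take $A=\{v\}$, and condition on $Y$ for $P$ and on $(Y_v,Y_B)$ for $P'$. By (6),
$$
\mathbb E\|P-P'\|^2\le\beta(X_v;Y_C\mid Y_v,Y_B)\le2\beta((X_v,Y_v);Y_C\mid Y_B)\le2\beta .\qquad∎
$$

## Appendix C. Sequences

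### C.1 A weighted variance contraction

Put $s=1-\lambda$ and replace $V$ by $sV/K$. Then $Q_kV\le V-s(V-1)$ and $\mathbb EV(X_k)\le M_0$ for all $k$. The minorization holds on $S=\{V\le\bar R\}$, where $\bar R=2+\delta\le4$. Define
$$
b=\tfrac18\min\{\alpha/s,\delta\},\quad W=1+bV,\quad a=1+bs,\quad d=\frac{bs\bar R(1+b)}{1+b\bar R},\quad\rho=a-\frac d2 .
$$

We have $Q_kW\le W-bs(V-1)$. The ratio $(V-1)/W$ is increasing in $V$. It is at least $-1$ everywhere, and at least $(\bar R-1)/(1+b\bar R)$ outside $S$. On $S$, we have $dW\le bs\bar R(1+b)\le5bs\le\alpha$. Hence
$$
Q_kW\le(a-d\,\mathbf 1_{S^c})\,W,\qquad dW\le\alpha\ \text{ on }S. \tag{8}
$$
Moreover, $b\bar R\le\delta/2\le1$, so
$$
1-\rho=\frac{bs}2\cdot\frac{\delta-b\bar R}{1+b\bar R}\in\Big[\gamma,\frac18\Big].
$$
We will also use
$$
a\le\tfrac98,\qquad 0<a-d\le a(a-d)\le\rho^2,\qquad \mathbb EW(X_k)\le\bar w:=\tfrac54M_0 .
$$

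For a random state $U$ with $\mathbb EW(U)<\infty$ and a bounded real random variable $F$, define
$$
\mathcal D(F;U)=\min_{c\in\mathbb R}\ \mathbb E\Big[W(U)\big(\mathbb E[F\mid U]-c\big)^2\Big].
$$

**Lemma C.1 (One transition).** *Suppose that, given $(U,F)$, the state $U'$ has law $Q_k(U,\cdot)$. Then*
$$
\mathbb EW(U')\;\mathcal D(F;U')\le\rho^2\;\mathbb EW(U)\;\mathcal D(F;U).
$$

*Proof.* Let $\mu$ be the law of $U$ and $f(U)=\mathbb E[F\mid U]$. After subtracting a constant from $F$, we may assume that $\mu[Wf]=0$. Put
$$
w=\mu[W],\qquad\mathcal D=\mathcal D(F;U)=\mu[Wf^2],\qquad t=\mu[W\mathbf 1_S]/w .
$$
By (8), $\mathbb EW(U')\le(a-d(1-t))\,w$. It suffices to show that
$$
\mathcal D(F;U')\le(a-dt)\,\mathcal D, \tag{9}
$$
because $(a-dt)(a-d(1-t))\le\rho^2$.

Note that $\mathbb E[F\mid U']=\mathbb E[f(U)\mid U']$. If $t=0$, then (9) follows from Jensen's inequality and (8), so assume $t>0$. Generate $U'$ using a coin $\chi$ that equals one with probability $\alpha\mathbf 1_S(U)$. If $\chi=1$, draw $U'$ from $\nu_k$. Otherwise, draw it from the residual kernel.

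On $\{\chi=1\}$, we have $\mathbb E[f(U)\mid U',\chi]=\bar f:=\mu[f\mathbf 1_S]/\mu(S)$. On $\{\chi=0\}$, we apply Jensen's inequality. This gives
$$
\begin{aligned}
\mathcal D(F;U')&\le\mathbb E\big[W(U')\,\mathbb E[f(U)\mid U',\chi]^2\big]\\
&\le\mu[f^2Q_kW]-\alpha\,\nu_k[W]\,\mu[\mathbf 1_S(f-\bar f)^2]\\
&\le a\mathcal D-d\,\mu[W\mathbf 1_{S^c}f^2]-d\,\mu[W\mathbf 1_S(f-\bar f)^2],
\end{aligned}
$$
where the last line uses $\nu_k[W]\ge1$ and both parts of (8).

Let $g=\mu[W\mathbf 1_Sf]$. Minimizing over the centering constant shows that
$$
\mu[W\mathbf 1_S(f-\bar f)^2]\ge\mu[W\mathbf 1_Sf^2]-\frac{g^2}{tw}.
$$
Since $\mu[Wf]=0$, we have $g=\mu[W(\mathbf 1_S-t)f]$. Cauchy–Schwarz then gives $g^2\le t(1-t)\,w\,\mathcal D$. Therefore
$$
\mathcal D(F;U')\le a\mathcal D-d\mathcal D+d(1-t)\mathcal D,
$$
which is (9). ∎

### C.2 Adding observations

Consider $r+1$ consecutive sites and relabel them $0,\dots,r$. Generate each transition from $X_k$ to $X_{k+1}$ with a coin $\chi_k$ as above. Given $X$, generate the observations independently of the coins. Write $\mathcal Y_k=\sigma(Y_1,\dots,Y_k)$, with $\mathcal Y_0$ trivial.

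**Lemma C.2.** *Let $1\le j\le r$, and let $F$ be a bounded function of $X_0,\dots,X_j$ and $\chi_0,\dots,\chi_{j-1}$. Then*
$$
\mathbb E\big|\mathbb E[F\mid X_r,\mathcal Y_{r-1}]-\mathbb E[F\mid\mathcal Y_{r-1}]\big|\le\rho^{\,r-j}\sqrt{\bar w\;\mathbb E[W(X_j)F^2]} .
$$

*Proof.* For $k\ge j$, let $w_k$ and $\mathcal D_k$ be the quantities $\mathbb EW(X_k)$ and $\mathcal D(F;X_k)$ computed conditionally on $\mathcal Y_{k-1}$. Let $w_k^+$ and $\mathcal D_k^+$ be the same quantities computed conditionally on $\mathcal Y_k$.

Given $X_k$, the observation $Y_k$ is independent of $(F,\mathcal Y_{k-1})$. Hence
$$
\mathbb E[F\mid X_k,\mathcal Y_k]=\mathbb E[F\mid X_k,\mathcal Y_{k-1}].
$$
Using the minimizer for $\mathcal D_k$ as a candidate in $\mathcal D_k^+$, we obtain
$$
\mathbb E[\mathcal D_k^+\mid\mathcal Y_{k-1}]\le\mathcal D_k,\qquad\mathbb E[w_k^+\mid\mathcal Y_{k-1}]=w_k .
$$
Apply Lemma C.1 conditionally on $\mathcal Y_k$, and then Cauchy–Schwarz conditionally on $\mathcal Y_{k-1}$:
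$$
\mathbb E\sqrt{w_{k+1}\mathcal D_{k+1}}\le\rho\,\mathbb E\sqrt{w_k^+\mathcal D_k^+}\le\rho\,\mathbb E\sqrt{w_k\mathcal D_k}.
$$
Since $W\ge1$, the left side of the lemma is at most $\mathbb E\sqrt{w_r\mathcal D_r}$. At time $j$, we have $\mathbb Ew_j\le\bar w$ and $\mathbb E\mathcal D_j\le\mathbb E[W(X_j)F^2]$. A last application of Cauchy–Schwarz concludes the proof. ∎

### C.3 Proof of Theorem 3.2

**The first regeneration.** Let $T=\min\{j\ge1:\chi_{j-1}=1\}$. By (8),
$$
Q_kW-\alpha\mathbf 1_S\,\nu_k[W]\le(a-d)W\le\rho^2W .
$$
It follows that
$$
\mathbb E[W(X_k)\mathbf 1_{\{T>k\}}]\le\bar w\rho^{2k},\qquad
\mathbb E[W(X_j)\mathbf 1_{\{T=j\}}]\le a\bar w\rho^{2(j-1)} .
$$
Lemma C.2 with $F=\mathbf 1_{\{T=j\}}$ gives, for $1\le j\le r$,
$$
e_j:=\mathbb E\big|\mathbb P(T=j\mid X_r,\mathcal Y_{r-1})-\mathbb P(T=j\mid\mathcal Y_{r-1})\big|\le\sqrt a\,\bar w\,\rho^{\,r-1}.
$$

**One buffer.** Let $\mathcal P=(X_k,Y_k)_{k\le0}$ and $\mathcal F=(X_k,Y_k)_{k\ge r}$. Given $T=j\le r$, the variables $(\mathcal P,Y_1,\dots,Y_{j-1})$ are independent of $(X_k,Y_k)_{k\ge j}$. Thus the law of $\mathcal P$ given $T=j$ and $\mathcal Y_{r-1}$ is unchanged if we also condition on $X_r$.

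Decompose both $\mathbb P(\mathcal P\in\cdot\mid X_r,\mathcal Y_{r-1})$ and $\mathbb P(\mathcal P\in\cdot\mid\mathcal Y_{r-1})$ according to $T$. The components with $T\le r$ differ only through their weights, so
$$
\beta(\mathcal P;\mathcal F\mid\mathcal Y_{r-1})=\beta(\mathcal P;X_r\mid\mathcal Y_{r-1})
\le\frac12\sum_{j=1}^re_j+\mathbb P(T>r)\le3M_0\,r\,e^{-\gamma r}. \tag{10}
$$
The equality is the Markov property.

**Two buffers.** Split $B$ and $C$ into their parts $B_-,C_-$ to the left of $A$ and $B_+,C_+$ to its right. By (5) and (6),
$$
\beta(A,r)\le2\,\beta\big((X_A,Y_{B_+});X_{C_-}\mid Y_{B_-}\big)+2\,\beta\big((X_A,X_{C_-},Y_{B_-});X_{C_+}\mid Y_{B_+}\big).
$$
Each coefficient on the right vanishes if the corresponding part of $C$ is empty, and is bounded by (10) otherwise. This proves the first claim. The second follows from $re^{-\gamma r/2}\le2/(e\gamma)$. ∎

## Appendix D. Random fields

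### D.1 An averaged single-site condition

Call a set of sites *sparse* if its elements are at pairwise distance at least three. Given kernels $\kappa_v$ from observations to states, define
$$
\zeta_v=\big\|\mathbb P(X_v\in\cdot\mid X_{-v},Y_v)-\kappa_v(Y_v,\cdot)\big\|.
$$
This is a function of $(X_{\partial v},Y_v)$.

**Lemma D.1.** *Under Assumptions 3.3 and 3.4, the kernels $\kappa_v$ can be chosen so that, for every sparse set $S$,*
$$
\mathbb E\prod_{v\in S}\zeta_v\le\bar\varepsilon^{\,|S|},\qquad\bar\varepsilon=2\eta+\Delta\varepsilon. \tag{11}
$$

*Proof.* Fix a typical $x_{\partial v}$ and write $P=P_v(\cdot\mid x_{\partial v})$. The value of $z_v=\mathbb E[\zeta_v\mid X_{-v}]$ at $x_{\partial v}$ is the total variation distance between
$$
P(\mathrm dx)\,\mathsf O_v(x,\mathrm dy)\qquad\text{and}\qquad(P\mathsf O_v)(\mathrm dy)\,\kappa_v(y,\mathrm dx).
$$
We show that it is at most $2\eta$ in each regime.

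(i) Let $\kappa_v$ be the posterior kernel for the prior $\pi_v$. Both laws are within $\eta$ of
$$
\pi_v(\mathrm dx)\,\mathsf O_v(x,\mathrm dy)=(\pi_v\mathsf O_v)(\mathrm dy)\,\kappa_v(y,\mathrm dx).
$$

(ii) Let $\kappa_v(y,\cdot)=\mathcal N(y,\sigma^2\mathrm I_m)$, and let $\varphi_\sigma$ be the density of $\sigma Z_v$. The distance equals
$$
\frac12\iint|p(x)-(p*\varphi_\sigma)(y)|\,\varphi_\sigma(y-x)\,\mathrm dx\,\mathrm dy .
$$
Adding and subtracting $p(y)$ bounds it by two terms, each at most $\eta$.

(iii) Let $\kappa_v(y,\cdot)$ be the point mass at $\hat x_v(y)$. The distance is the conditional probability of a decoding error, which is at most $\eta$.

In all cases, $z_v\le2\eta+\sum_{u\in\partial v}\mathbf 1\{X_u\notin G_u\}$. Given $X_{\Lambda\setminus S}$, the observations $(Y_v)_{v\in S}$ are independent, so $\mathbb E\prod_{v\in S}\zeta_v=\mathbb E\prod_{v\in S}z_v$. The sets $\partial v$, $v\in S$, are disjoint. Expanding the product and applying (3) gives (11). ∎

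### D.2 Proof of Theorem 3.5

The proof uses only (2) and (11). The claim is trivial for $r\le3$, so assume $r\ge4$.

**Step 1: the posterior.** After changing the single-site factors, we may take each $\lambda_v$ to be a probability measure. The posterior $\mu$ of $X$ given $Y_B=y$ is obtained from (2) by replacing $\lambda_v$, for $v\in B$, with its own posterior given $y_v$. Thus $\mu$ again has the form (2).

We fix $y$ until the end of Step 4, and put $\nu_v=\kappa_v(y_v,\cdot)$ for $v\in B$. By enlarging the reference measures and changing the single-site factors again, we may assume that $\nu_v$ has a density $f_v$ with respect to the reference measure at $v$.

Under $\mu$, the conditional density at $v$ is $\prod_{J\ni v}\psi_J(x_J)/\mathcal Z_v(x_{\partial v})$, where $\mathcal Z_v$ is the normalizing constant. Its total variation distance to $\nu_v$ is $\zeta_v(x_{\partial v})$. Define
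$$
g_v(x_{N_v})=\frac{\prod_{J\ni v}\psi_J(x_J)}{\mathcal Z_v(x_{\partial v})\,f_v(x_v)},
$$
with $g_v=0$ when $f_v(x_v)=0$. On the $\mu$-null set where $\mathcal Z_v\in\{0,\infty\}$, set $g_v=0$ and $\zeta_v=1$. Then, for every $x_{\partial v}$,
$$
\int|g_v-1|\,\mathrm d\nu_v\le2\zeta_v. \tag{12}
$$

**Step 2: exchanging two samples.** Let $X$ and $X'$ be independent with law $\mu$. For $\tau\in\{0,1\}^\Lambda$, let $X^\tau$ take the value $X_v$ where $\tau_v=0$ and $X'_v$ where $\tau_v=1$. Draw $\tau$ uniformly and independently, and set $(U,U')=(X^\tau,X^{1-\tau})$. With the same notation for the pair $(U,U')$, we have $X=U^\tau$ and $X'=U^{1-\tau}$.

Exchanges preserve the product reference measure. Therefore, given $(U,U')$, the labels $\tau$ have law
$$
q(\tau)\propto\prod_J\psi_J(U^\tau)\,\psi_J(U^{1-\tau}).
$$
This law factorizes over cliques and is invariant under $\tau\mapsto1-\tau$.

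For $v$ with $N_v\subset B$, define
$$
s_v=\sum_{\tau'\in\{0,1\}^{N_v}}\big|g_v(U^{\tau'})-1\big|,\qquad p_v=\min\{1,2s_v\}.
$$
Set $p_v=1$ at all other sites. The numbers $p_v$ are the same whether computed from $(U,U')$ or from $(X,X')$.

Suppose that $s_v<1/2$. Given the other labels, the weights of the two values of $\tau_v$ are proportional to $g_v(U^\tau)\,g_v(U^{1-\tau})$. Indeed, the normalizing constants and the product $f_v(U_v)f_v(U'_v)$ do not depend on $\tau_v$. Both weights lie in $[(1-s_v)^2,(1+s_v)^2]$, and hence
$$
\big|q(\tau_v=1\mid\tau_{-v})-\tfrac12\big|\le p_v/2. \tag{13}
$$
This bound is trivial when $p_v=1$. By averaging, it holds given any subset of the other labels.

**Step 3: disagreement percolation.** We compare $(X_A,X_C)$ with $(X'_A,X_C)$, whose law is the product of the marginals. Given $(U,U')$ and $\tau_C=t$, the two pairs are the same function of $\tau_A$ and of $1-\tau_A$, respectively. By symmetry, $1-\tau_A$ has the law of the labels on $A$ under $q(\cdot\mid\tau_C=1-t)$. It therefore suffices to couple $q(\cdot\mid\tau_C=t)$ and $q(\cdot\mid\tau_C=1-t)$.

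Attach independent uniform variables to the sites outside $C$. Call $v$ *open* if its variable is within $p_v/2$ of $1/2$. Start with $C$ revealed. While some unrevealed site is adjacent to a revealed disagreement, sample its label in both copies, from the respective conditional laws, using its uniform variable. By (13), the two labels can differ only if the site is open.

When no such site remains, the factorization shows that the unrevealed labels have the same conditional law in both copies. We then sample them identically. Consequently, a disagreement in $A$ requires a self-avoiding path from $A$ to $C$ whose sites outside $C$ are open.

On such a path, take the last site within distance one of $A$, and keep the next $r-3$ sites. Their distances to $A$ lie in $[2,r-2]$, so each satisfies $N_v\subset B$. There are at most $(\Delta+1)|A|\Delta^{r-3}$ such segments. In each one, greedily choose a subset $S$ of sites at pairwise distance at least five, with
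$$
|S|\ge(r-3)/(\Delta+1)^4 .
$$
These choices depend only on the graph. Writing $\beta_\mu$ for the coefficient under $\mu$, a union bound gives
$$
\beta_\mu(X_A;X_C)\le\sum_{\text{segments}}\mathbb E_{\mu\otimes\mu}\prod_{v\in S}p_v. \tag{14}
$$

**Step 4: reduction to one sample.** Fix such a set $S$, and condition on $X$ and $X'$ outside $\bigcup_{v\in S}N_v$. The blocks $N_v$ are at pairwise distance at least three, so they are conditionally independent. Let $\mu_v$ and $\mu'_v$ be the conditional laws of $X_{N_v}$ and $X'_{N_v}$. Put
$$
\bar\nu_v=\bigotimes_{u\in N_v}\nu_u,\qquad H_v=\sum_{u\in N_v}\mu_v[\zeta_u],\qquad H'_v=\sum_{u\in N_v}\mu'_v[\zeta_u].
$$

Let $\mathsf K_u$ be the kernel that redraws coordinate $u$ from $\nu_u$. Then $\|\mu_v-\mu_v\mathsf K_u\|=\mu_v[\zeta_u]$. Applying all the kernels $\mathsf K_u$, $u\in N_v$, maps $\mu_v$ to $\bar\nu_v$. Since Markov kernels do not increase total variation, a telescoping sum gives
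$$
\|\mu_v-\bar\nu_v\|\le H_v,\qquad\|\mu'_v-\bar\nu_v\|\le H'_v .
$$

Under $\bar\nu_v\otimes\bar\nu_v$, each of the at most $2^{\Delta+1}$ exchanged configurations on $N_v$ has law $\bar\nu_v$. By (12),
$$
(\bar\nu_v\otimes\bar\nu_v)[p_v]\le2^{\Delta+3}\,\bar\nu_v[\zeta_v]\le2^{\Delta+4}H_v .
$$
Replacing $\bar\nu_v\otimes\bar\nu_v$ by $\mu_v\otimes\mu'_v$ costs at most $H_v+H'_v$. With $L=2^{\Delta+5}$, and since $p_v\le1$,
$$
(\mu_v\otimes\mu'_v)[p_v]\le\min\{1,LH_v\}+\min\{1,LH'_v\}.
$$

Expand the product over $v\in S$ into $2^{|S|}$ terms. In each term, one of the two samples supplies the factors indexed by some $S'\subset S$ with $|S'|\ge|S|/2$. Bound the remaining factors by one. The expectation of the term is then at most
$$
L^{|S'|}\,\mathbb E_\mu\prod_{v\in S'}H_v=L^{|S'|}\,\mathbb E_\mu\prod_{v\in S'}\sum_{u\in N_v}\zeta_u .
$$
The equality follows from conditional independence, because for $u\in N_v$ the function $\zeta_u$ involves no site of another block.

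We now average over $y$. Choosing one site from each block gives a sparse set, so (11) bounds the average by $(L(\Delta+1)\bar\varepsilon)^{|S'|}$. The hypothesis $\vartheta<1$ implies $4L(\Delta+1)\bar\varepsilon<1$. Thus
$$
\mathbb E\prod_{v\in S}p_v\le\big(4L(\Delta+1)\bar\varepsilon\big)^{|S|/2}\le(\vartheta/\Delta)^{r-3}.
$$
Averaging (14) over $y$ gives $\beta(A,r)\le(\Delta+1)|A|\vartheta^{r-3}$. ∎

### D.3 Proof of Corollary 3.6

**Atypical values.** Each site belongs to at most $2^\Delta$ cliques. With $\bar h=2^\Delta\max\{1,\theta\}\,h$, we have, for every $S$,
$$
\theta\sum_{J\cap S\ne\emptyset}|\Phi_J(x_J)|\le\sum_{v\in S\cup\partial S}\bar h(x_v).
$$
Bounding the numerator and denominator of the conditional law of $X_S$ gives
$$
\mathbb E\Big[e^{4\Delta\sum_{S}\bar h(X_v)}\ \Big|\ X_{\Lambda\setminus S}\Big]\le\Gamma^{|S|}\,e^{2\sum_{\partial S}\bar h(X_v)},
\qquad\Gamma=\frac{\pi[e^{(4\Delta+1)\bar h}]}{\pi[e^{-\bar h}]}.
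$$

Define the finite, nonnegative number
$$
c_*=\max_{S\ne\emptyset}\frac1{|S|}\log\mathbb E\,e^{4\Delta\sum_S\bar h(X_v)}.
$$
Jensen's inequality and $|\partial S|\le\Delta|S|$ give $\mathbb E\,e^{2\sum_{\partial S}\bar h(X_v)}\le e^{c_*|S|/2}$. Hence $c_*\le\log\Gamma+c_*/2$, that is, $c_*\le2\log\Gamma$.

By Markov's inequality, (3) holds with
$$
G_v=\{\bar h\le R\},\qquad\varepsilon=\Gamma^2e^{-4\Delta R}.
$$
Fix $R$ large enough that $\vartheta\le e^{-1}$ for all sufficiently small $\eta$. It remains to make $\eta$ small.

**High temperature.** For $\theta\le1$, neither $\bar h$ nor $R$ depends on $\theta$. At a typical boundary value, $P_v(\cdot\mid x_{\partial v})$ has density $e^\phi/\pi[e^\phi]$ with respect to $\pi$, where $|\phi|\le\theta(\bar h+\Delta R)$. Therefore
$$
\|P_v(\cdot\mid x_{\partial v})-\pi\|\le\pi[|e^\phi-1|]\le\pi[e^{\theta(\bar h+\Delta R)}]-1 .
$$
The right side tends to zero with $\theta$. Regime (i) gives (a).

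**Weak noise.** Fix $\theta$. By dominated convergence, the map from $x_{\partial v}$ to the conditional density at $v$ is continuous into $L^1(\mathbb R^m)$. Up to relabeling the neighbors, only finitely many such maps occur among graphs of degree at most $\Delta$. The sets $G_u$ are compact, so the conditional densities at typical boundary values lie in a fixed compact subset of $L^1$.

Translations converge to the identity uniformly on compact subsets of $L^1$. Hence regime (ii) holds with $\eta\to0$ as $\sigma\to0$, which gives (b). ∎

## Appendix E. Lower bounds

### E.1 Proof of Proposition 3.7

Center the variables, which multiplies $M$ by at most $16$. Below, $c_1,c_2,\dots$ are positive constants depending only on $M$ and $c_0$.

Some site $v$ satisfies $\operatorname{Cov}(X_v,n^{-1}\sum_uX_u)\ge c_0$. Let $\bar Y=n^{-1}\sum_{u\ne v}Y_u$. Since $\sigma^2=n$,
$$
\|\bar Y\|_{L_4}\le c_1,\qquad\mathbb E[X_v\bar Y]\ge c_0-c_1/n .
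$$
Set $m_1=\mathbb E[X_v\mid Y_B,Y_C]$ and $m_0=\mathbb E[X_v\mid Y_B]$, so that $\mathbb E[X_v\bar Y]=\mathbb E[m_1\bar Y]$.

The capacity bound for the Gaussian channel gives $I(X_v;Y_B)\le I(X_B;Y_B)\le c_2|B|/n$. By Pinsker's inequality and (7), $\mathbb Em_0^2\le c_3\sqrt{|B|/n}$. Thus, when $n$ is large and $|B|/n$ is small, Hölder's inequality gives
$$
\frac{c_0}2\le\mathbb E[(m_1-m_0)\bar Y]\le\|m_1-m_0\|_{L_1}^{2/3}\,\|m_1-m_0\|_{L_4}^{1/3}\,\|\bar Y\|_{L_4}.
$$
It follows that $\mathbb E|m_1-m_0|\ge c_4$.

Let $p_1$ and $p_0$ be the conditional densities of $Y_v$ given $(Y_B,Y_C)$ and given $Y_B$. Their means are $m_1$ and $m_0$. By Cauchy–Schwarz,
$$
|m_1-m_0|^2\le\int(\sqrt{p_1}-\sqrt{p_0})^2\int y^2(\sqrt{p_1}+\sqrt{p_0})^2\le2\,\mathrm{KL}(p_1\|p_0)\int y^2(p_1+p_0).
$$
Taking square roots and expectations yields $c_4^2\le4\,I(Y_v;Y_C\mid Y_B)\,\mathbb EY_v^2$. Since $\mathbb EY_v^2\le c_5n$, the result follows. ∎

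### E.2 Proof of Proposition 3.8

**The field.** Let $e_1,e_2$ be the coordinate directions. Let $X$ be a standard Gaussian vector on the subspace of $(\mathbb R^2)^\Lambda$ defined by
$$
x^1_v+x^2_{v+e_1}-x^1_{v+e_2}-x^2_v=0,\qquad v\in\Lambda .
$$
Each constraint involves three mutually adjacent sites. Given $X_{\Lambda\setminus S}$, the vector $X_S$ is a standard Gaussian conditioned on an affine subspace determined by $X_{\partial S}$. Hence $X$ is a Markov field. Its covariance is the orthogonal projection $\Pi$ onto the constraint subspace.

**A distant covariance.** Put $\Pi(u)=\operatorname{Cov}(X_0^1,X_u^1)$. Since $\Pi$ is a projection, $\sum_u\Pi(u)^2\le1$.

At a frequency $k\ne0$, the constraint subspace is spanned by $(e^{ik_1}-1,\,e^{ik_2}-1)$. The Fourier transform of $\Pi(\cdot)$ therefore equals one at $(2\pi/\ell,0)$ and zero at $(0,2\pi/\ell)$. Subtracting,
$$
1\le\sum_u|\Pi(u)|\,\big|e^{2\pi iu_1/\ell}-e^{2\pi iu_2/\ell}\big| .
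$$
By Cauchy–Schwarz, the sites with $|u|_\infty<r$ contribute at most $2r\cdot4\pi r/\ell\le\pi/8<1/2$. Hence some $u\in C$ satisfies $|\Pi(u)|\ge1/(4\ell^2)$.

**Conditional information.** The precision matrix of $Y$ is
$$
(\Pi+\sigma^2\mathrm I)^{-1}=\sigma^{-2}\Big(\mathrm I-\frac{\Pi}{1+\sigma^2}\Big).
$$
The diagonal entries of the matrix in parentheses lie in $(0,1]$. The partial correlation $\varrho$ of $Y_0^1$ and $Y_u^1$, given all other coordinates, thus satisfies $|\varrho|\ge|\Pi(u)|/(1+\sigma^2)$. By the chain rule for mutual information,
$$
I(Y_A;Y_C\mid Y_B)\ge-\tfrac12\log(1-\varrho^2)\ge\frac{\varrho^2}2\ge\frac1{32\,\ell^4(1+\sigma^2)^2}.\qquad∎
$$
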